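# How far must Benders decomposition be disaggregated? A nearly tight trade-off for every metric facility location instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of cuts needed by Benders decomposition depends on its level of disaggregation. Take any metric uncapacitated facility location instance with opening cost $f$ and LP value $pf$. We prove that an integer master problem with $G$ continuous variables and $M$ cuts improves on the LP bound by a factor of at most $1+\sqrt{12G\ln M/p}$, however the cuts are chosen. Conversely, $2G\exp(O(p\log m/G))$ cuts reach any fixed accuracy, where $m$ is the number of sites. Closing a fixed fraction of a constant integrality gap with polynomially many cuts therefore takes $p$ continuous variables, up to logarithmic factors, on every such instance. For random points in the plane the number of cuts is $\exp(\Theta(p/G))$, with a sharp threshold at a tolerance of about 0.189%. The lower bound extends to branch-and-bound with arbitrary disjunctions on the opening variables, and to budget-constrained dynamic expansion of an existing network.

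## 1. Introduction

In this paper we study what is gained by disaggregating the sub-problems of Benders decomposition [2]. We bound what a master problem of a given size can prove, and we construct master problems which nearly attain this bound. Both results hold instance by instance.

Facility location is the standard application of the method. Magnanti and Wong [15] use it to develop Pareto-optimal cuts, and Fischetti, Ljubić and Sinnl [10] solve very large instances within branch-and-cut. Pearce and Forbes [16] treat the budget-constrained dynamic uncapacitated facility location and network design problem (DUFLNDP). They combine a warm start and Pareto-optimal cuts with disaggregation by both client and time period, and credit much of their speed-up to the disaggregation. This raises two questions. How much disaggregation is needed, and could a better choice of cuts replace it?

Birge and Louveaux [4] give upper bounds on the iterations of the single-cut and multi-cut methods, and Biel and Johansson [3] extend these to intermediate levels. Upper bounds cannot show that one level is better than another, and levels are usually compared by experiment [12]. Hijazi, Bonami and Ouorou [13] construct a nonlinear integer program on which disaggregation saves exponentially many iterations.

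There are related lower bounds for branch-and-bound. Ahn, Cooper, Cornuéjols and Frieze [1] treat random Euclidean median problems with branching on single variables. For general disjunctions, exponential bounds are known for specially constructed families [7, 8]. We know of no earlier bound of either kind which applies to every instance of a standard problem.

Our main result is the following. Take a metric instance with $m$ sites, equal opening costs $f$, LP value $pf$ and relative integrality gap $\gamma$. Let $M(G,\varepsilon)$ be the fewest cuts with which a master problem having $G$ continuous variables proves optimality to relative tolerance $\varepsilon$. If $\varepsilon\ge\gamma$, one cut is enough. If $0<\varepsilon<\gamma$, then

$$\exp\left(\frac{(\gamma-\varepsilon)^2\,p}{12\,G}\right)\ \le\ M(G,\varepsilon)\ \le\ 2G\exp\left(O\left(\frac{p\ln 2m}{\varepsilon^4\,G}\right)\right).\tag{1}$$

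When opening costs form a constant share of the objective, $p$ is proportional to the number of open facilities. It is this number, rather than the number of clients, which sets the necessary level of disaggregation.

Section 2 gives the model and Section 3 proves the lower bound. Section 4 constructs small master problems, and Section 5 adds budgets, time periods and network design. Section 6 derives (1) and applies it to random instances. Sections 7 and 8 contain a discussion and conclusion.

## 2. Model Formulation

We begin with the uncapacitated facility location problem (UFL).

**Sets and parameters**

| | |
|---|---|
| $I$, $J$ | The $m$ sites and the $n$ clients |
| $f_i>0$ | Cost of opening site $i$, lying between $f_{\min}$ and $f_{\max}$ |
| $d_j>0$ | Demand of client $j$ |
| $c_{ij}$ | Distance from $i$ to $j$, taken from a metric on $I\cup J$ |

**Variables**

| | |
|---|---|
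| $y_i$ | 1 if site $i$ is open, 0 otherwise |
| $x_{ij}$ | Share of client $j$ served from site $i$ |

**Objective and constraints**

$$\text{Minimise } f\cdot y+\sum_{i,j}d_jc_{ij}x_{ij}\quad\text{subject to}\quad \sum_i x_{ij}=1,\quad 0\le x_{ij}\le y_i,\quad y\in\{0,1\}^I.$$

Let $z^*$ be the optimal value and $z_{LP}$ the value of the linear relaxation. We write

$$\gamma=\frac{z^*-z_{LP}}{z^*},\qquad p=\frac{z_{LP}}{f_{\max}},\qquad P=\frac{z^*}{f_{\min}}.$$

Let $\mathcal Y=\{y\in[0,1]^I:\sum_i y_i\ge1\}$. A *design* is a binary point of $\mathcal Y$, which we identify with its set of open sites. The distance from a point $j$ to a set $S$ is $c(j,S)$, and $t^+=\max(t,0)$.

## 3. Disaggregation and Benders Decomposition

### 3.1 Sub-problems

For $y\in\mathcal Y$, let $\varphi_j(y)$ be the least cost of serving one unit of client $j$, and let $\Phi=\sum_jd_j\varphi_j$. By duality,

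$$\varphi_j(y)=\max_{0\le v\le c_{\max}}\ell_j(v,y),\qquad \ell_j(v,y)=v-\sum_i(v-c_{ij})^+y_i,$$

where $c_{\max}=\max_{i,j} c_{ij}$. The maximum is attained at one of the values $v=c_{ij}$, so full disaggregation never needs more than $mn$ cuts. An *aggregated cut* is a function

$$L_v(y)=\sum_jd_j\,\ell_j(v_j,y),\qquad v\in[0,c_{\max}]^J.$$

### 3.2 Benders master problem

**Definition 1.** A *master problem* with $G\ge1$ continuous variables and $M\ge1$ cuts minimises $f\cdot y+\omega\cdot\theta$ over designs $y$ and $\theta\in\mathbb R^G$, subject to $M$ linear inequalities in $(y,\theta)$. Here $\omega$ is any fixed vector. Let $\Psi(y)$ be the infimum of $\omega\cdot\theta$ under these inequalities. The master problem is *valid* if $\Psi\le\Phi$ on $\mathcal Y$. Its optimal value is denoted $z_{MP}$.

The usual example partitions the clients into $G$ groups $J_g$ and imposes cuts

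$$\theta_g\ge\sum_{j\in J_g}d_j\,\ell_j(v_j,y).\tag{2}$$

These may be Pareto-optimal or not, and may come from a warm start or from lazy constraints. The definition also allows overlapping groups, and assignment variables retained in the master. The cuts may be chosen with full knowledge of the instance.

**Lemma 1.** *For a valid master problem, either $\Psi\equiv-\infty$ on $\mathcal Y$, or $\Psi$ is the maximum there of at most $M^G$ affine functions.*

*Proof.* Write the cuts as $C\theta\ge e-Dy$. By validity this system is feasible for each $y\in\mathcal Y$. The dual region $\{u\ge0:C^\top u=\omega\}$ does not depend on $y$. If it is empty, then $\Psi\equiv-\infty$. Otherwise $\Psi(y)$ is the maximum of $u\cdot(e-Dy)$ over its vertices, of which there are at most $\binom{M}{\operatorname{rank}C}\le M^G$. ∎

**Lemma 2.** *Let $\mathcal C\subseteq\mathcal Y$ be non-empty, compact and convex, and let $\ell$ be affine with $\ell\le\Phi$ on $\mathcal C$. Then $\ell\le L_v$ on $\mathcal C$ for some $v$.*

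*Proof.* The function $L_v(y)-\ell(y)$ is continuous, concave in $v$ and affine in $y$. The minimax theorem gives $\max_v\min_{\mathcal C}(L_v-\ell)=\min_{\mathcal C}(\Phi-\ell)\ge0$. ∎

### 3.3 A design which escapes the cuts

Given a list of aggregated cuts, we look for a design on which all of them are small. Randomised rounding [17] of an LP solution makes each cut small on average. This is not enough, because the coefficients of a cut can be very large.

We deal with this in two ways. The clustering of Chudak and Shmoys [5] keeps an open site near every client, so that large dual variables are of no use. We also open heavily loaded sites more often than the LP does, by an amount which offsets their variance in every cut at once.

Let $(x,y^\circ)$ be optimal for the linear relaxation. The bounds $y_i\le1$ are redundant there, so duality and complementary slackness give numbers $u_j\ge0$ with

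$$\sum_jd_ju_j=z_{LP},\qquad c_{ij}\le u_j\ \text{ for all } i\in S_j:=\{i:x_{ij}>0\}.$$

Define the load of site $i$ as $w_i=3\sum_jd_ju_jx_{ij}$. Then $\sum_iw_i=3z_{LP}$.

**Algorithm 1** (with parameter $\mu\ge0$).

1. Set $q_i=\min(1,\ y_i^\circ+\mu w_i)$.
2. Scan the clients in increasing order of $u_j$. Make $j$ a *centre* if $S_j$ is disjoint from the sets of all earlier centres.
3. Independently for each centre $k$, pick one site $i\in S_k$ with probability $x_{ik}$ and open it. Let $\pi_i\le y_i^\circ$ be the probability that site $i$ is picked.
4. Open each unpicked site independently with probability $(q_i-\pi_i)/(1-\pi_i)$, read as 0 if $\pi_i=1$.

Call the resulting design $Y$. Site $i$ is open with probability $q_i$. Each $S_j$ meets $S_k$ for some centre $k$ with $u_k\le u_j$, so the triangle inequality gives

$$c(j,Y)\le u_j+2u_k\le3u_j\qquad\text{for every outcome.}\tag{3}$$

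Taking $\mu=0$ recovers the familiar bound $z^*\le4z_{LP}$.

We also have, for any $t\in\mathbb R^I_+$,

$$\mathbb E\prod_ie^{-t_iY_i}\le\prod_i\mathbb E\,e^{-t_iY_i}.\tag{4}$$

To see this, let $Z_i$ indicate that $i$ is picked. Given $Z$, the $Y_i$ are independent, and $\mathbb E[e^{-t_iY_i}\mid Z]=\alpha_i(1-\beta_iZ_i)$ for constants $\alpha_i,\beta_i\in[0,1]$. For each centre $k$,

$$\mathbb E\prod_{i\in S_k}(1-\beta_iZ_i)=1-\sum_{i\in S_k}\beta_i\pi_i\le\prod_{i\in S_k}(1-\beta_i\pi_i).$$

Different centres are independent, and (4) follows.

**Theorem 1.** *For any $N$ aggregated cuts $L_{v^1},\dots,L_{v^N}$ there is a design $y$ with*

$$f\cdot y+\max_{r}L_{v^r}(y)\le z_{LP}+\sqrt{12f_{\max}\,z_{LP}\ln N}.$$

*Proof.* Run Algorithm 1 with $\mu>0$ and fix one cut $L_v$. By (3), the function $\ell_j(\cdot,Y)$ is non-increasing beyond $3u_j$. Replacing $v_j$ by $\min(v_j,3u_j)$ therefore cannot decrease $L_v(Y)$, and we may assume $v_j\le3u_j$. Put

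$$a_i=\sum_jd_j(v_j-c_{ij})^+x_{ij},\qquad A_i=a_i/y^\circ_i,$$

with $A_i=0$ if $y_i^\circ=0$. Then $a_i\le w_i$. Since $x_{ij}\le y_i^\circ$, we also have $A_i\le\sum_jd_j(v_j-c_{ij})^+$. Finally, $v_j-(v_j-c_{ij})^+\le c_{ij}$ gives $\sum_jd_jv_j-\sum_ia_i\le\Phi(y^\circ)$. Hence

$$L_v(Y)\le\sum_jd_jv_j-\sum_iA_iY_i\le\Phi(y^\circ)+\Delta,\qquad \Delta:=\sum_i(a_i-A_iY_i).$$

We claim that $\mathbb E\,e^{\mu\Delta}\le1$. By (4), it is enough to show for each $i$ that

$$e^{\mu a_i}\left(1-q_i(1-e^{-\mu A_i})\right)\le1.$$

If $q_i=1$, this holds because $a_i\le A_i$. Otherwise $q_i\ge y_i^\circ+\mu a_i=y_i^\circ(1+\mu A_i)$. The inequality

$$(1+t)(1-e^{-t})\ge t\qquad(t\ge0)\tag{5}$$

then gives $q_i(1-e^{-\mu A_i})\ge\mu a_i$. Since $e^{\mu a_i}(1-\mu a_i)\le1$, the claim follows.

Let $\Delta_1,\dots,\Delta_N$ be these variables for the $N$ cuts. By Jensen's inequality,

$$\mathbb E\max_r\Delta_r\le\frac1\mu\ln\sum_r\mathbb E\,e^{\mu\Delta_r}\le\frac{\ln N}{\mu}.$$

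Also $\mathbb E[f\cdot Y]\le f\cdot y^\circ+3\mu f_{\max}z_{LP}$. So some design has value at most

$$z_{LP}+3\mu f_{\max}z_{LP}+\frac{\ln N}{\mu}.$$

There are finitely many designs, and taking the infimum over $\mu$ finishes the proof. ∎

**Theorem 2.** *For every metric UFL instance:*

*(a) Every valid master problem with $G$ continuous variables and $M$ cuts has*

$$z_{MP}\le z_{LP}\left(1+\sqrt{12\,G\ln M/p}\right).$$

*(b) Consider a branch-and-bound tree which uses the linear relaxation of Section 2 and branches on arbitrary linear disjunctions in $y$. If it has $N$ leaves, it proves a bound of at most $z_{LP}\big(1+\sqrt{12\ln N/p}\big)$.*

*Proof.* (a) By Lemmas 1 and 2, $\Psi$ is bounded above on $\mathcal Y$ by the maximum of at most $M^G$ aggregated cuts. Apply Theorem 1.

(b) Suppose the tree proves the bound $\tau$. Its non-empty leaves are polytopes in $\mathcal Y$ which cover all designs, and $\tau-f\cdot y\le\Phi(y)$ on each of them. Lemma 2 gives each leaf an aggregated cut with $f\cdot y+L_v(y)\ge\tau$ on that leaf. Apply Theorem 1 to these cuts. ∎

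### 3.4 Sharpness of the bound

Place three sites and three clients alternately around a cycle of six unit edges, with unit demands and opening costs 2. Take $K$ distant copies of this hexagon. In copy $k$, let $\sigma_k$ be twice the sum of its $y_i$, minus 3.

Setting the three dual variables of a copy all to 1 gives it the value $6+\sigma_k$, including opening costs. Setting them all to 3 gives $6-\sigma_k$. Each $s\in\{\pm1\}^K$ thus yields an aggregated cut with value $6K+s\cdot\sigma$. We have $z_{LP}=6K$, attained at $y\equiv\frac12$, and $z^*=7K$, attained by opening one or two sites per copy.

Let $K$ be large and $K^2\le M\le2^K$. Fix $\sigma\in\{\pm1,\pm3\}^K$ and draw $s$ uniformly. At least $K/2$ terms of $s\cdot\sigma$ have the same magnitude, and the others have a non-negative sum with probability at least $\frac12$. The standard lower bound on binomial tails therefore gives

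$$\Pr\big(s\cdot\sigma\ge c\sqrt{K\ln M}\big)\ge2M^{-1/2}$$

for an absolute constant $c>0$. So $M$ independent draws all fail with probability at most $e^{-2K}<4^{-K}$. A union bound over $\sigma$ shows that some $M$ cuts prove $z_{LP}+c\sqrt{K\ln M}$. Theorem 1 is thus best possible up to its constant.

## 4. Small Master Problems

### 4.1 Truncated distances

Take an optimal design. For each open site $i$, let $J_i$ be its clients and $D_i$ their total demand, and put $z_i=f_i+\sum_{j\in J_i}d_jc_{ij}$. Define

$$R_j=c_{ij}+2z_i/D_i\quad(j\in J_i),\qquad \Lambda=\sum_jd_jR_j\le3z^*.$$

**Lemma 3.** *Every design $S$ satisfies $\sum_{i\in S}f_i+\sum_jd_j\min(c(j,S),R_j)\ge z^*$.*

*Proof.* Let $S$ minimise the left side, and suppose $c(j,S)>R_j$ for some $j\in J_i$. Then $c(i,S)>2z_i/D_i$, so every $k\in J_i$ has $\min(c(k,S),R_k)\ge2z_i/D_i-c_{ik}$. The clients of $J_i$ therefore contribute more than $z_i$. After opening $i$ they contribute at most $z_i$, including $f_i$, and no other term increases. This contradicts the choice of $S$. So no distance is truncated, and the left side is the true cost of $S$. ∎

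### 4.2 A sampled master problem

We sample terms from the covering representation of $\Phi$ [6], in the manner of a coreset for clustering [9]. The sample must also be accurate at fractional points, since otherwise the master problem would not be valid.

For $B\subseteq I$ put $g_B(y)=(1-\sum_{i\in B}y_i)^+$, and let $B(j,r)=\{i:c_{ij}\le r\}$. Filling the nearest sites first shows that $\varphi_j(y)=\int_0^\infty g_{B(j,r)}(y)\,dr$ on $\mathcal Y$.

Draw a client $j$ with probability $d_jR_j/\Lambda$, draw $r$ uniformly from $[0,R_j]$, and set $B=B(j,r)$. For independent copies $B_1,\dots,B_s$ of $B$, define

$$\bar\Phi(y)=\Lambda\,\mathbb E\,g_B(y),\qquad\hat\Phi(y)=\frac\Lambda s\sum_{a=1}^sg_{B_a}(y).$$

Then $\bar\Phi\le\Phi$ on $\mathcal Y$. Lemma 3 says that $f\cdot y+\bar\Phi(y)\ge z^*$ for every design.

**Theorem 3.** *For every metric UFL instance and $0<\varepsilon<1$ there is $s=O(P\varepsilon^{-4}\ln2m)$ with the following property. For every $G$, some valid master problem with $G$ continuous variables and at most $G\,2^{\lceil s/G\rceil}$ cuts has $z_{MP}\ge(1-\varepsilon)z^*$.*

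*Proof.* Set $\delta=\varepsilon/4$, $\kappa=\lceil36/\delta^2\rceil$ and $s=\lceil18\kappa P\delta^{-2}\ln8m\rceil$. We first find a sample for which

$$|\hat\Phi(y)-\bar\Phi(y)|\le\delta(z^*+f\cdot y)\qquad\text{for all }y\ge0.\tag{6}$$

For each integer $t\ge0$ there are at most $m^t$ vectors $y'\ge0$ such that $\kappa y'$ is integral with sum $t$. Let $\eta_t=\frac\delta2(z^*+f_{\min}t/\kappa)$. Since $P\ge1$ and $\Lambda\le3z^*$, we have $\eta_t^2/\Lambda^2\ge\delta^2(1+t)/(36\kappa P)$. Hoeffding's inequality gives

$$\Pr\big(|\hat\Phi(y')-\bar\Phi(y')|>\eta_t\big)\le2e^{-2s\eta_t^2/\Lambda^2}\le2(8m)^{-t-1}.$$

These probabilities sum to less than $\frac12$ over all $t$ and $y'$. Fix a sample for which none of the events occurs.

Given $y\ge0$, let the $\kappa y_i'$ be independent Poisson variables with means $\kappa y_i$. For every $B$,

$$0\le\mathbb E\,g_B(y')-g_B(y)\le\kappa^{-1/2}.$$

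The first inequality is Jensen's. For the second, let $\beta=\sum_{i\in B}y_i$. If $\beta\le1$, it holds because $\sum_{i\in B}y_i'$ has variance $\beta/\kappa$. If $\beta>1$, then $g_B(y)=0$ and $\mathbb E\,g_B(y')$ is no larger than it is for $\beta=1$.

It follows that $\hat\Phi(y)-\bar\Phi(y)$ is within $\Lambda\kappa^{-1/2}\le\delta z^*/2$ of $\mathbb E[\hat\Phi(y')-\bar\Phi(y')]$. By our choice of sample, this expectation is at most $\frac\delta2(z^*+f\cdot y)$ in absolute value. This proves (6).

Now let $\Psi(y)=\hat\Phi(y)-\delta(z^*+f\cdot y)$. By (6), $\Psi\le\bar\Phi\le\Phi$ on $\mathcal Y$. For any design,

$$f\cdot y+\Psi(y)\ge(1-2\delta)\big(f\cdot y+\bar\Phi(y)\big)-2\delta z^*\ge(1-\varepsilon)z^*.$$

To represent $\Psi$, divide the $s$ terms of $\hat\Phi$ evenly among $G$ variables. A sum of $k$ positive parts of affine functions is the maximum of $2^k$ affine functions, so each variable needs at most $2^{\lceil s/G\rceil}$ cuts. The affine correction is included in the cuts of the first variable. ∎

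### 4.3 Ordinary cuts in the plane

In the plane, sampling can be replaced by a partition of the clients. The construction uses grids at several scales, as in [11].

Round each $R_j$ up to a power of two. Lemma 3 still holds, and now $\Lambda\le6z^*$. The *cell* of client $j$ is the square containing $j$ in the grid of side $R_j$. Let $\nu$ be the number of distinct cells.

**Theorem 4.** *Suppose the sites and clients lie in the Euclidean plane and all demands are 1. Then $\nu=O(P\ln2n)$. For every $G$ and $0<\varepsilon<1$, the clients can be partitioned into at most $G$ groups so that $2^{O(\lceil\nu/G\rceil/\varepsilon^2)}$ cuts of the form (2) per group give $z_{MP}\ge(1-\varepsilon)z^*$.*

*Proof.* The optimal design has at most $P$ sites. Before rounding, the radii in $J_i$ lie between $2z_i/n$ and $3z_i$, so afterwards they take $O(\ln2n)$ values. The clients of $J_i$ with radius $R$ are within $R$ of $i$, and so occupy at most nine cells. This bounds $\nu$.

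Divide the cells evenly among the groups, and let each client follow its cell. For a cell of side $R$, cover the concentric square of side $3R$ by $O(\varepsilon^{-2})$ boxes of diameter at most $\varepsilon R/6$.

Given a design $S$, let $v_j$ be the smaller of $R_j$ and the distance from $j$ to the nearest box of its cell which contains an open site. Then

$$\min(c(j,S),R_j)-\varepsilon R_j/6\ \le\ v_j\ \le\ c(j,S).$$

The right inequality gives $\ell_j(v_j,S)=v_j$.

The values $v_j$ in a group depend only on which of its boxes contain open sites. So as $S$ varies, each group produces $2^{O(\lceil\nu/G\rceil/\varepsilon^2)}$ different cuts, and we include them all. By Lemma 3, the master objective at every design is then at least $z^*-\varepsilon\Lambda/6\ge(1-\varepsilon)z^*$. ∎

## 5. Budgets, Time Periods and Network Design

The lower bound does not need a metric if an existing network can already serve every client.

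There are *items* $e$ and periods $1,\dots,T$. The binary variable $U_{es}$ records that item $e$ is built in period $s$, with $\sum_sU_{es}\le1$. We put $y_{et}=\sum_{s\le t}U_{es}$. Building $e$ in period $s$ incurs a total operating cost $o_{es}\ge0$. There are at most $2T$ budgets, each of the form $\sum_{e,s}b_{es}U_{es}\le b$ with $b_{es}\ge0$ and $b>0$.

Sub-problem $k$ belongs to a period $t(k)$ and has a list of *options*. An option is a set $Q$ of required items with a cost $\rho_k(Q)\ge0$. The empty set is always an option, with cost $R_k$. The value of the sub-problem is

$$\varphi_k=\min\Big\{\sum_Q\rho_k(Q)\,x_{kQ}\ :\ \sum_Qx_{kQ}=1,\ \ \sum_{Q\ni e}x_{kQ}\le y_{e,t(k)},\ \ x\ge0\Big\}.$$

We minimise $\sum_{e,s} o_{es}U_{es}+\Phi$, where $\Phi=\sum_k\varphi_k$.

The DUFLNDP of [16] has this form when its existing network is feasible, apart from a constant in the objective. The items are the new facilities and links, the sub-problems are the client-period pairs, and an option is a path to a facility. Decomposing an acyclic optimal flow into paths shows that the linear relaxations agree.

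Let $z_0=\sum_kR_k>0$ be the cost of building nothing. Let $h\ge1$ bound the size of every option cheaper than $R_k$. In this section, $p\ge1$ is any number such that $o_{es}\le z_0/p$ and $b_{es}\le b/p$ for all items, periods and budgets. Master problems retain the budgets, and are valid if $\Psi\le\Phi$ on the relaxed feasible set.

**Theorem 5.** *Every valid master problem with $G$ continuous variables and $M$ cuts has*

$$z_{MP}\le z_{LP}+6z_0\sqrt{H/p},\qquad H=hG\ln2M+\ln2Tp.$$

*Proof.* By duality, $\varphi_k$ is the maximum of $V_k-\sum_e\lambda_{ke}y_{e,t(k)}$ subject to $\lambda\ge0$ and

$$V_k-\sum_{e\in Q}\lambda_{ke}\le\rho_k(Q)\quad\text{for every option }Q.\tag{7}$$

The empty option gives $V_k\le R_k$. So lowering any $\lambda_{ke}>R_k$ to $R_k$ preserves (7), and all dual variables may be restricted to $[0,R_k]$. The proofs of Lemmas 1 and 2 now bound $\Psi$ by the maximum of $N\le M^G$ aggregated cuts with such variables.

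Building nothing is feasible, so $z_{MP}\le z_0$. We may therefore assume that $\delta:=\sqrt{8H/p}<1$.

*The random plan.* Take an optimal fractional solution using only options of size at most $h$. Mix it with the solution that builds nothing, with weights $1-\delta$ and $\delta$. The result $(U^\circ,y^\circ,x)$ costs at most $z_{LP}+\delta z_0$ and uses at most a fraction $1-\delta$ of each budget. With $0/0=0$, put

$$x_{ke}=\sum_{Q\ni e}x_{kQ},\qquad r_{ke}=\frac{x_{ke}}{y^\circ_{e,t(k)}}\le1,\qquad w_{es}=U^\circ_{es}\sum_{k:\,t(k)\ge s}R_kr_{ke}.$$

Then $\sum_{e,s}w_{es}=\sum_{k,e}R_kx_{ke}\le hz_0$. Let $\mu=\delta p/(2hz_0)$ and $q_{es}=U^\circ_{es}+\mu w_{es}$. Build the items independently, so that $e$ is built by period $t$ with probability $\min(1,\sum_{s\le t}q_{es})$.

*The cuts.* Fix one cut, and set

$$A_{es}=\sum_{k:\,t(k)\ge s}\lambda_{ke}r_{ke},\qquad a_e=\sum_sU^\circ_{es}A_{es}=\sum_k\lambda_{ke}x_{ke}.$$

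Let $X_e=A_{es}$ if $e$ is built in period $s$, and $X_e=0$ if it is never built. The cut has value at most $\sum_kV_k-\sum_eX_e$. Averaging (7) with weights $x_{kQ}$ shows that this is at most the routing cost of $x$ plus $\Delta:=\sum_e(a_e-X_e)$.

Fix $e$. Let $s^*$ be the first period with $\sum_{s\le s^*}q_{es}\ge1$, and let $A^*=A_{es^*}$. If there is none, let $s^*=T+1$ and $A^*=0$. The $A_{es}$ are non-increasing in $s$, and $q_{es}\ge U^\circ_{es}(1+\mu A_{es})$. By (5),

$$\begin{aligned}\mathbb E\,e^{-\mu(X_e-A^*)}&=1-\sum_{s<s^*}q_{es}\big(1-e^{-\mu(A_{es}-A^*)}\big)\\&\le1-\mu\sum_{s<s^*}U^\circ_{es}(A_{es}-A^*)\\&\le1-\mu(a_e-A^*)\ \le\ e^{-\mu(a_e-A^*)}.\end{aligned}$$

Independence gives $\mathbb E\,e^{\mu\Delta}\le1$. As in Theorem 1,

$$\mathbb E\max(0,\Delta_1,\dots,\Delta_N)\le\frac{\ln(N+1)}{\mu}\le\frac{2Hz_0}{\delta p}.$$

*Costs and budgets.* Item $e$ is built in period $s$ with probability at most $q_{es}$, and $\mu\sum_{e,s} w_{es}\le\delta p/2$. So the expected operating cost exceeds that of $U^\circ$ by at most $\delta z_0/2$. The spending against a budget $b$ is a sum of independent terms in $[0,b/p]$, with mean at most $(1-\delta/2)b$. By Bernstein's inequality, some budget is exceeded with probability at most $2Te^{-\delta^2p/8}=2Te^{-H}\le1/(2p)$.

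Let $\Xi\ge0$ be the sum of the plan's operating cost, the routing cost of $x$ and $\max(0,\Delta_1,\dots,\Delta_N)$. We have $z_{MP}\le\Xi$ whenever the budgets hold, and $z_{MP}\le z_0$ always. Taking expectations,

$$z_{MP}\le z_{LP}+z_0\left(\frac{3\delta}2+\frac{2H}{\delta p}+\frac1{2p}\right)\le z_{LP}+6z_0\sqrt{H/p}.\qquad∎$$

## 6. Results

We return to the metric UFL, now with equal opening costs.

**Corollary 1.** *If $\varepsilon\ge\gamma$ then $M(G,\varepsilon)=1$. If $0<\varepsilon<\gamma$ then (1) holds.*

*Proof.* Lemma 2, applied to $\ell=z_{LP}-f\cdot y$, gives one cut which proves $z_{LP}$. For $\varepsilon<\gamma$, the master problem must gain $(\gamma-\varepsilon)z^*\ge(\gamma-\varepsilon)z_{LP}$ over the LP bound, and Theorem 2(a) gives the lower bound. The upper bound is Theorem 3, since $P\le4p$. ∎

Now draw $n$ points uniformly and independently from the unit square, each being both a site and a client with unit demand. Let the opening cost satisfy $n^{\eta-1/2}\le f\le n^{1-\eta}$ for a fixed $\eta>0$. By Ahn et al. [1], with probability tending to one,

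$$z^*=\Theta(n^{2/3}f^{1/3}),\qquad\gamma=\gamma_0+o(1),\qquad\gamma_0=0.00189\ldots$$

In particular $p=\Theta((n/f)^{2/3})$.

**Corollary 2.** *Fix $\varepsilon>0$. The following hold with probability tending to one. If $\varepsilon>\gamma_0$, one cut is enough. If $\varepsilon<\gamma_0$, then*

$$M(G,\varepsilon)=\exp(\Theta(p/G))\qquad\text{for all }1\le G\le p/\ln p,$$

*and the upper bound is attained by cuts of the form (2).*

*Proof.* Only the upper bound is not covered by Corollary 1. Before rounding the radii in Section 4.3, raise each to at least $p^{-1/2}$ and then cap it at 2. No distance exceeds 2, so Lemma 3 still holds. We still have $\Lambda=O(z^*)$, because $np^{-1/2}=O(z^*)$. The grids with sides between $p^{-1/2}$ and 2 have $O(p)$ squares meeting the unit square, so $\nu=O(p)$. The proof of Theorem 4, with $\varepsilon$ reduced by a constant factor, gives $G\,2^{O(p/G)}$ cuts. Finally, $\ln G\le p/G$. ∎

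For example, when $f=1$ every single-cut method needs $\exp(\Omega(n^{2/3}))$ iterations to reach a gap of 0.1%. Full disaggregation proves exact optimality with at most $n^2$ cuts.

## 7. Discussion

### 7.1 Disaggregation level

Pearce and Forbes [16] report an instance on which splitting by both client and period beats splitting by either alone. The hexagon of Section 3.4 shows that this advantage can be exponential. We use the midpoint argument familiar from [8, 14].

Take $2K$ hexagons of existing links, and let every client reach an existing facility at cost 3. Their sites are free to build and cost 2 to operate, charged in the last period. Facilities elsewhere are priced beyond the budget. The first $K$ hexagons have their own clients, with unit demand in period 1 only. The other $K$ share three clients, with unit demand in periods $2,\dots,K+1$. Links in the $t$-th of these hexagons have routing cost 1 in period $t+1$ and 3 otherwise.

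With both splits, two cuts per sub-problem prove optimality. With only one split, some family of $K$ hexagons is represented by at most three continuous variables. Consider the $2^K$ optimal plans which open either the first site or the other two in each hexagon of this family, and agree elsewhere. To prove optimality, each plan needs a tight cut for each of these variables.

Two plans cannot share all of these cuts. If they did, the family's routing cost at their midpoint would be at least the average of its costs at the two plans, whereas it is smaller by at least 1. Hence $M\ge2^{K/3}$.

### 7.2 Scope

Theorem 2(b) shows what disaggregation does not achieve. It removes the need for exponentially many cuts, but a tree which branches only on $y$ remains exponential.

Our bounds concern cuts which are valid for the linear relaxation. A solver's own cuts on the master problem do not affect Theorem 2(a), since the master is assumed to be solved exactly. Benders cuts strengthened by integrality across several clients are not covered.

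The results are asymptotic. At gaps near $\gamma_0$, the constants give no prediction for networks of the size tested in [16]. Theorem 5 also says nothing about networks built from scratch, where feasibility cuts are needed.

## 8. Conclusion

For metric facility location with equal opening costs, a single Benders cut can attain the LP bound. Passing that bound by a fixed percentage requires $G\ln M=\Omega(p)$, whichever cuts are selected. Conversely, a logarithmic factor more is enough to reach any fixed accuracy. The choice of cuts therefore cannot substitute for disaggregation. It remains open whether Theorem 5 has a matching upper bound on every network design instance.
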